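# Optimal gaps for the agnostic approximation of monomials against a product distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is hard to find a monomial whose advantage over the default class is comparable to that of the best monomial. We show that this remains true, with an essentially optimal ratio, when one of the two classes is just a known product distribution. If the other class consists of $m$ equally weighted examples, the ratio $m^{1-\epsilon}$ is intractable for every weight of the positive class in $(0,1/2)$. Weak learning also remains hard when the negative class is a product distribution and some monomial is almost perfect. Our main tool is a quasi-random PCP with quasi-polynomial size, polylogarithmically many queries and polynomially small error. Khot's quasi-random PCP has a constant number of queries, but sub-exponential size and constant error. We also obtain ratios $m^{1-\epsilon}$ for the scan statistic over boxes and for the largest empty box, and we rule out approximations of maximum biclique within $2^{\log^{1-\epsilon}n}$ assuming only $NP\not\subseteq QP$.

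*Keywords:* Agnostic learning; Monomials; Quasi-random PCP; Largest empty box

## 1. Introduction

Let $LS$ be a weighted sample of positive and negative examples over $\{0,1\}^n$, of total weight one. For a monomial $h$, that is, a conjunction of literals, let $err_h(LS)$ be the weight that $h$ misclassifies. Let $\mu_*(LS)$ be the error of the default class, the better of the two constant rules. We study the *advantage*

$$adv_h(LS)=\mu_*(LS)-err_h(LS),\qquad adv_*(LS)=\sup_h adv_h(LS). \tag{1}$$

Nock and Nielsen [20] proved that approximating $adv_*$ within any fixed power of $n$ is $NP$-hard. Their result holds for any default error in $(0,1/2)$ and with uniform weights, so neither of these explains the hardness. It is also hard to obtain a constant advantage when some monomial is almost perfect [9], even using halfspaces [10].

Those reductions design both classes. In many applications only one class is observed, and the other is a null model in which the variables are independent. One then looks for a rule that the data satisfy too often (a *bump*) or too rarely (a *hole*). With numerical variables the rules are axis-parallel boxes, and the best known examples are the scan statistic [1,16] and the largest empty box [7]. Computing the latter is $NP$-hard [4] and $W[1]$-hard in the dimension [11]. Strong inapproximability is proved in [11] for boxes anchored at the origin.

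We ask whether the hardness survives when one class is a null model. It does:

- for $m$ observed examples, the ratio $m^{1-\epsilon}$ is intractable, for bumps and for holes, for monomials and for boxes, and for every weight of the positive class in $(0,1/2)$ (Theorem 8);
- it is hard to distinguish a sample with a bump containing $m^{1-\epsilon}$ points from one in which *every* box count obeys a square-root deviation bound, as in a truly uniform sample (Theorem 6);
- when the negative class is a product distribution, it is hard to beat the default class noticeably, even if some monomial has error $o(1)$ (Theorem 9).

The results for holes assume $NP\not\subseteq BPP$ and have a direct proof. Those for bumps assume that $NP$ has no randomized quasi-polynomial time algorithms. They need a *quasi-random PCP*: a proof system whose queries look independent when the formula is unsatisfiable, and are correlated when it is satisfiable.

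Khot [14] introduced these systems to obtain from a worst-case assumption results that Feige [8] had derived from an average-case one. For formulas of size $N$, Khot's construction has size $2^{O(N^\epsilon)}$ and constant error. It was adapted in [15] and recently in [12]. Because of its size, its applications assume that $NP$ has no sub-exponential time algorithms.

Our main technical result (Theorem 4) is a quasi-random PCP of size $2^{\mathrm{polylog}N}$, whose error can be made smaller than every inverse polynomial in the proof length. The price is a polylogarithmic number of queries. To our knowledge, it gives the first inapproximability results for maximum biclique and minimum $k$-union from $NP\not\subseteq QP$ alone (Corollary 10). Larger ratios for biclique are known under sub-exponential assumptions [2,14] and under the Small Set Expansion Hypothesis [18].

Several ingredients are borrowed. The route from minimum distance of codes through a homogeneous test on polynomials to a Hadamard encoding is Khot's [14]. Reducing the error of a low-degree test by a curve of subspaces with limited independence is an idea of Moshkovitz [19]. We use the sum-check identities of [17], and self-improvement by products as in [6,20]. The new step is to query a single ruled surface, with coefficients drawn from the dual of its whole local code, over a field so large that low-degree testing costs much less than $2^{-k}$ in error for $k$ queries.

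Section 2 defines the model. Section 3 gives the reductions and their consequences, and Section 4 concludes. An Appendix holds the remaining proofs and the background they need.

## 2. Agnostic approximation against a background

A *rule* is either a monomial over $\{0,1\}^n$ or a box, that is, a product of $n$ subintervals of $[0,1)$. The *background* $\lambda$ is the uniform distribution in the case of boxes. For monomials, its variables are independent and equal to 1 with a common probability $\theta$ given in the input. Replacing each coordinate $x_i$ by the truth value of $x_i<\theta$ maps the first background to the second, and the preimage of a monomial is a box.

**Definition 1.** In a *background sample*, one class consists of $m$ listed observations of equal weight, and the other is distributed as $\lambda$. The positive class has total weight $\mu$. We speak of a *bump sample* if the listed observations are positive, and of a *hole sample* otherwise. An algorithm *approximates within* $\rho$ if it returns a rule $h$ with $adv_h\ge adv_*/\rho$.

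This ratio is the one used in [20]. Let $\#h$ be the number of listed observations satisfying $h$, counted with repetitions. For $\mu\le 1/2$, the advantage is

$$\mu\frac{\#h}{m}-(1-\mu)\lambda(h)\quad\text{(bumps)},\qquad \mu\lambda(h)-(1-\mu)\frac{\#h}{m}\quad\text{(holes)}. \tag{2}$$

For bumps the ratio $m$ is trivial: take the best among the empty rule and the rules describing a single listed observation. For holes and boxes, an empty slab of width at least $1/(m+1)$ gives the ratio $m+1$.

We write $QP$ and $BPQP$ for deterministic and bounded-error randomized quasi-polynomial time. Randomized reductions succeed with probability at least $0.9$. The logarithm $\log$ is in base 2, and all estimates are for sufficiently large inputs.

## 3. Main result

We compose three reductions. The first turns a formula into a linear test that a nonzero low-degree polynomial can pass only if the formula is satisfiable. The second hides this test among queries that look independent. The third turns the queries into observations.

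### 3.1. First reduction: A homogeneous test

Let $\varphi$ be a 3-CNF formula of size $N$. Austrin and Khot [3] give a deterministic polynomial-time reduction to a binary linear code and an integer $w_0$. The minimum distance is at most $w_0$ if $\varphi$ is satisfiable, and at least $(1+\Omega(1))w_0$ otherwise. Minimum distance is multiplicative under tensor products [3,6].

Take an $O(\log N)$-th tensor power, and pad it with coordinates forced to be zero. In quasi-polynomial time we obtain an even integer $a=\Theta(\log^2N)$, an integer $w$ with $Nw\le2^a$, and a binary matrix $H$ with rows and columns indexed by $\{0,1\}^a$, such that:

- if $\varphi$ is satisfiable, some $c\ne0$ with $Hc=0$ has at most $w$ nonzero entries;
- otherwise, every $c\ne 0$ with $Hc=0$ has at least $Nw$ nonzero entries.

The second statement also holds over any extension of $\mathbb F_2$, by expanding $c$ in a basis of the extension.

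Let $b,K$ be positive integers bounded by a fixed power of $a$. Put

$$T=a^4b,\qquad q=2^T,\qquad \mathbb F=\mathbb F_q,\qquad D=4a+2,\qquad s=5a+5, \tag{3}$$

and choose $d\le a$ with $Nw/4<2^d\le Nw/2$.

Let $x$ denote the following collection of variables: scalars $\beta_0,\dots,\beta_T$, a vector $\xi$ of length $a$, and $d\times(a+1)$ matrices $M_1,\dots,M_T$. For $i\in\{0,1\}^a$, write $\xi^i=\prod_l\xi_l^{i_l}$ and $\bar i=(i,1)$. With $y=(y_1,\dots,y_a)$, define

$$g_i(x)=\beta_0\sum_{i'}H_{i',i}\,\xi^{i'}+\xi^i\sum_{e=1}^T\beta_e\prod_{l=1}^d\bigl(1+(M_e\bar i)_l\bigr),$$

$$G(x,y)=\sum_i g_i(x)\prod_{l=1}^a(1+y_l+i_l).$$

Then $\deg G\le3a+1$ and $G(x,i)=g_i(x)$. When $M_e$ is binary, the product in $g_i$ is the indicator of $M_e\bar i=0$.

The test applies to a polynomial $P(x,y,y')$, where $y'=(y'_0,\dots,y'_{a+1})$. The total number of variables is $v=O(a^2T)$. Let $P_l(x,y)$ be obtained by setting $y'$ to the $l$-th unit vector, and write $C=P_{a+1}$. Consider the following identities, for $1\le l\le a$:

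$$\begin{aligned}
&P=\textstyle\sum_{j=0}^{a+1}y'_jP_j,\qquad C(x,y)=C(0,y),\\
&C=(1+y_l)\,C|_{y_l=0}+y_l\,C|_{y_l=1},\\
&P_a=GC,\qquad P_{l-1}=P_l|_{y_l=0}+P_l|_{y_l=1}.
\end{aligned} \tag{4}$$

The test has two parts:

1. check all of (4) at one uniform point of $\mathbb F^v$;
2. draw $x$ with $\beta,\xi$ uniform over $\mathbb F$ and the $M_e$ uniform over $\mathbb F_2$, and check that $P_0(x,0)=0$.

It reads $P$ at $s$ points and imposes homogeneous linear conditions on the values.

**Lemma 2.** *If $\varphi$ is satisfiable, some nonzero polynomial of degree at most $D$ passes with probability at least $1-4T/N$. Otherwise, every nonzero polynomial of degree at most $D$ passes with probability at most $2D/q$.*

**Proof.** The identities say that $C$ is the multilinear extension in $y$ of a vector $c=(c_i)$, and they determine $P$ linearly from $c$. Conversely, each $c$ gives a solution of degree at most $D$, which is nonzero exactly when $c$ is. This solution satisfies

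$$P_0(x,0)=\beta_0\sum_{i'}(Hc)_{i'}\xi^{i'}+\sum_{e=1}^T\beta_e\sum_{i:\,M_e\bar i=0}c_i\xi^i \tag{5}$$

for binary $M_e$. For each $e$, the events $M_e\bar i=0$ have probability $2^{-d}$ and are pairwise independent.

In the satisfiable case, use a nonzero codeword of weight at most $w$. Then (5) vanishes except with probability $Tw2^{-d}\le4T/N$.

Suppose $\varphi$ is unsatisfiable. If $P$ violates an identity, the difference of the two sides has degree at most $2D$, and the Schwartz–Zippel lemma gives the claim. Otherwise $P$ comes from some $c\ne0$. If $Hc\ne0$, then (5) is always a nonzero polynomial in $(\beta,\xi)$. If $Hc=0$, then $c$ has at least $2^{d+1}$ nonzero entries. By Chebyshev's inequality, each set $\{i:M_e\bar i=0\}$ misses them all with probability at most $1/2$. Hence (5) is a nonzero polynomial except with probability $2^{-T}=1/q$. Its degree is at most $a+1$, so $P$ passes with probability at most $(a+2)/q$. ∎

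### 3.2. Second reduction: Hiding the queries

Let $\tau>0$ be the absolute constant in the low-degree test recalled in Appendix A.1. Put

$$\sigma=\min\{\tau/2,1/20\},\quad \zeta=q^{-\sigma},\quad E=(s+2)K,\quad \Delta=ED(D+1),\quad k=\lceil8\Delta/\sigma\rceil.$$

Thus $k=\Theta(a^3K)$, and $k$ does not depend on $b$. Note that $D,E,K,k$ are all $q^{o(1)}$, and that $2^k=q^{o(K)}$.

Fix distinct $t_1,\dots,t_{sK}\in\mathbb F$. Fix also disjoint sets $I_1,\dots,I_k\subseteq\mathbb F$ of size $\sqrt q$ that contain none of the $t_i$. Let $\Omega=\mathbb F^v\times\mathbb F$. We sample from a distribution $\pi$ on $\Omega^k$ as follows.

1. Draw $K$ independent runs of the test. Let $z_1,\dots,z_{sK}$ be the points they read, and $W\subseteq\mathbb F^{sK}$ the subspace of answers they all accept.
2. Draw independent polynomial maps $\Gamma_0,\Gamma_1:\mathbb F\to\mathbb F^v$ of degree less than $E$, uniformly subject to $\Gamma_0(t_i)=z_i$ for all $i$. Put $\Gamma(t,r)=\Gamma_0(t)+r\Gamma_1(t)$.
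3. Let $\mathcal H$ be the space of polynomials $h(t,r)$ with $\deg_th<ED$, $\deg_rh\le D$ and $(h(t_i,0))_i\in W$. Its dimension is at most $\Delta$.
4. Draw independent uniform points $p_j\in I_j\times\mathbb F$. Let $\mathcal K=\{(h(p_1),\dots,h(p_k)):h\in\mathcal H\}$, and draw $\alpha$ uniformly from $\mathcal K^\perp$.
5. Output $(u_1,\dots,u_k)$, where $u_j=(\Gamma(p_j),\alpha_j)$.

We draw $\alpha$ as the image of a uniform vector of $\mathbb F^k$ under a linear surjection, so the number of coins is fixed.

Two facts will be used repeatedly. First, if $\deg P\le D$, then $P\circ\Gamma\in\mathcal H$ exactly when $P$ passes all $K$ runs. Second, by interpolation, the parametrized lines $\ell_t=\Gamma(t,\cdot)$ with $t\in\bigcup_jI_j$ are uniform and $2K$-wise independent.

**Lemma 3.** *Suppose $\varphi$ is unsatisfiable. Fix $j$ and any function $A:\mathbb F^v\to\mathbb F$. Except with probability $2q^{-K/3}$ over steps 1 and 2, every nonzero $h\in\mathcal H$ agrees with $A\circ\Gamma$ on at most a $3\zeta$ fraction of $I_j\times\mathbb F$.*

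The proof is in Appendix A.1.

**Theorem 4** (*Quasi-random PCP*). *We have $k=\Theta(a^3K)$ and $\log|\Omega|=O(a^{10}b^2)$. The distribution $\pi$ is sampled in quasi-polynomial time using $O(a^{11}b^2K)$ coins. Let $\delta=2^{-a^4bK/8}$.*

- *If $\varphi$ is satisfiable, there is $R\subseteq\Omega$, of density between $2^{-b}$ and $2^{-b}\bigl(1+\frac1{100k}\bigr)$, such that*

$$\pi(R^k)\ge\tfrac34\,2^{-b(k-1)}. \tag{6}$$

- *Otherwise, all functions $f_1,\dots,f_k:\Omega\to[0,1]$, with averages $\bar f_j$ over $\Omega$, satisfy*

$$\Bigl|\mathbf E_\pi\prod_jf_j(u_j)-\prod_j\bar f_j\Bigr|\le\delta. \tag{7}$$

**Proof.** The resource bounds follow from the construction. Let $\chi$ be a nontrivial additive character of $\mathbb F$. For $y\in\mathbb F^k$,

$$\mathbf E_\alpha\,\chi\Bigl(\sum_j\alpha_jy_j\Bigr)=\mathbf 1[y\in\mathcal K]. \tag{8}$$

*Satisfiable case.* The polynomial $P$ of Lemma 2 passes all runs with probability at least $1-4TK/N\ge3/4$. Let $V$ be an additive subgroup of $\mathbb F$ of size $2^b$. The average of a character of $V$ is 0 or 1, so we may define $R$ by

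$$\mathbf 1_R(z,\alpha)=2^{-b}\sum_{\gamma\in V}\chi(\gamma\alpha P(z)).$$

Its density is $2^{-b}\bigl(1+(2^b-1)\Pr[P(z)=0]\bigr)$. This lies in the stated range because $\Pr[P(z)=0]\le D/q$. By (8),

$$\pi(R^k)=2^{-bk}\sum_{\gamma\in V^k}\Pr\bigl[(\gamma_jP(\Gamma(p_j)))_j\in\mathcal K\bigr].$$

Each of the $2^b$ constant vectors $\gamma$ contributes at least $3/4$, and the other terms are nonnegative. This proves (6).

*Unsatisfiable case.* Expand $f_j(z,\alpha)=\sum_{y\in\mathbb F}\hat f_j(z,y)\chi(\alpha y)$. By (8),

$$\mathbf E_\alpha\prod_jf_j(u_j)=\sum_{y\in\mathcal K}\prod_j\hat f_j(\Gamma(p_j),y_j)=Z_0+Z_1,$$

where $Z_0$ is the term $y=0$. Both $Z_0$ and $Z_0+Z_1$ lie in $[0,1]$, so $|Z_1|\le1$.

Averaging $Z_0$ over the $p_j$ gives $\prod_j(\bar f_j+X_j)$, where

$$X_j=\frac1{|I_j|}\sum_{t\in I_j}\Bigl(\mathbf E_r\hat f_j(\ell_t(r),0)-\bar f_j\Bigr).$$

The summands are centered, bounded by 1 in absolute value, and $2K$-wise independent. Hence $\mathbf E\prod_{j\in J}X_j=0$ for $1\le|J|\le K$. For larger $J$, take $J'\subseteq J$ of size $K$. Then

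$$\Bigl|\mathbf E\prod_{j\in J}X_j\Bigr|\le\Bigl(\mathbf E\prod_{j\in J'}X_j^2\Bigr)^{1/2}=\prod_{j\in J'}(\mathbf EX_j^2)^{1/2}\le q^{-K/4}.$$

Expanding the product, we get

$$\Bigl|\mathbf EZ_0-\prod_j\bar f_j\Bigr|\le2^kq^{-K/4}. \tag{9}$$

We turn to $Z_1$. Every nonzero $y\in\mathcal K$ comes from a nonzero $h\in\mathcal H$. So, for fixed outcomes of steps 1 and 2,

$$\mathbf E_p|Z_1|\le\sum_{h\in\mathcal H\setminus\{0\}}\prod_j\mathbf E_{p_j}\bigl|\hat f_j(\Gamma(p_j),h(p_j))\bigr|. \tag{10}$$

Let $\kappa=(3\zeta)^{1/3}$. By Parseval's identity, for each $z$ at most $\kappa^{-2}$ values $y$ have $|\hat f_j(z,y)|>\kappa$. For each $j$, cover these pairs $(z,y)$ by the graphs of at most $\kappa^{-2}$ functions $\mathbb F^v\to\mathbb F$.

The conclusion of Lemma 3 holds for all these functions except with probability $2k\kappa^{-2}q^{-K/3}\le q^{-K/4}$. When it holds, every factor in (10) is at most $\kappa+3\zeta\kappa^{-2}=2\kappa\le q^{-\sigma/4}$. The sum is then at most $q^{\Delta-\sigma k/4}\le q^{-\Delta}\le q^{-K}$. Therefore $\mathbf E|Z_1|\le q^{-K/4}+q^{-K}$. Together with (9), this bounds the error by $q^{-K/8}=\delta$. ∎

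### 3.3. Third reduction: The largest-coordinate gadget

We first record how a distribution becomes a finite sample.

**Lemma 5.** *Let $n\le m$. Draw $m$ independent points from a distribution $\nu$ on $[0,1)^n$, and round them down to the grid of mesh $2^{-\lceil\log(nm)\rceil}$. With probability at least $0.99$, for every box $B$ there is a box $B'$ with $|\lambda(B')-\lambda(B)|\le1/m$ and*

$$|\#B-m\nu(B')|=O\bigl(\sqrt{m\nu(B')\,n\log m}+n\log m\bigr).$$

*If the sides of $B$ are intervals $[x,y)$ with endpoints on the grid, one can take $B'=B$.*

**Proof.** Rounding preserves membership in such grid boxes, and there are $2^{O(n\log m)}$ of them. Bernstein's inequality and a union bound prove the estimate for them. Any other box contains the same grid points as a grid box whose side lengths differ from its own by at most the mesh. ∎

**Theorem 6** (*Bumps*). *Fix $\epsilon>0$ and $C>1$. A randomized quasi-polynomial time reduction maps $\varphi$ to $m$ points in $[0,1)^n$, with $n\le m^\epsilon$, and to a threshold $\theta$, such that:*

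- *if $\varphi$ is satisfiable, some box $B=\{x:x_i<\theta\text{ for all }i\in S\}$ has $\lambda(B)\ge m^{-\epsilon}$ and $\#B\ge Cm\lambda(B)$;*
- *otherwise, every box satisfies*

$$|\#B-m\lambda(B)|\le m^\epsilon\bigl(1+\sqrt{m\lambda(B)}\bigr). \tag{11}$$

**Proof.** Apply Theorem 4 with $b=1$ and $K=a^7$, and let $m=1/\delta$. Then $\log m=\Theta(a^{11})$, whereas $k$ and $\log|\Omega|$ are $O(a^{10})$. In particular, $|\Omega|$ and $k^k$ are $m^{o(1)}$.

Define a distribution $\nu_0$ on $k$ blocks of coordinates, each block indexed by $\Omega$. Draw $u\sim\pi$. Independently for each $j$, draw block $j$ uniformly from $[0,1)^\Omega$, conditioned on its largest coordinate being at position $u_j$.

For a box $B=B_1\times\dots\times B_k$, let $f_j(\omega)$ be the probability of $B_j$ given that the maximum is at $\omega$. The position of the maximum of a uniform block is uniform, so $\bar f_j=\lambda(B_j)$. If $\varphi$ is unsatisfiable, (7) therefore gives $|\nu_0(B)-\lambda(B)|\le\delta$.

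Let $\theta=1-\lceil2\ln(50k)\rceil/|\Omega|$, so that $k^{-O(1)}\le\theta^{|\Omega|/2}\le1/(50k)$. Suppose $\varphi$ is satisfiable, and let $B_0$ require $x_\omega<\theta$ for all $\omega\notin R$. Its volume $\lambda_0$ is at least $\theta^{|\Omega|/2}$.

If the maximum is at some $\omega\notin R$, the conditional probability of $B_0$ is $\theta^{|\Omega|}\le\lambda_0/(50k)$. By symmetry, it has a common value $f$ for all $\omega\in R$. Averaging over $\omega$ gives

$$f\ge2\lambda_0\,\frac{1-1/(50k)}{1+1/(100k)}.$$

By (6), $\nu_0(B_0^k)\ge\frac32\,2^{-k}f^k\ge1.4\,\lambda_0^k$.

Let $\nu$ be the product of $c$ independent copies of $\nu_0$, where the constant $c$ satisfies $1.4^c\ge2C$. The dimension is $n=ck|\Omega|=m^{o(1)}$. In the satisfiable case, a grid box of volume $m^{-o(1)}$ has $\nu(B)\ge2C\lambda(B)$. In the other case, every box has $|\nu(B)-\lambda(B)|\le c/m$. Lemma 5 gives both conclusions.

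The rounded blocks can be sampled exactly: draw independent grid values, choose one of the largest uniformly, and exchange it with the value at position $u_j$. ∎

### 3.4. Consequences

For holes, the unsatisfiable case only needs lower bounds on box counts. These can be obtained in polynomial time, by a separate reduction given in Appendix A.2.

**Theorem 7** (*Holes*). *Fix $\epsilon>0$. A randomized polynomial-time reduction maps $\varphi$ to $m$ points in $[0,1)^n$, with $n\le m^\epsilon$, and to a threshold $\theta$, such that:*

- *if $\varphi$ is satisfiable, some box $\{x:x_i<\theta\text{ for all }i\in S\}$ of volume at least $m^{-\epsilon}$ is empty;*
- *otherwise, every box has $\#B\ge(1-\epsilon)m\lambda(B)-m^\epsilon$.*

We can now answer the question of the introduction.

**Theorem 8** (*Hardness against a background*). *Fix a rational $\mu\in(0,1/2)$ and $\epsilon>0$. For monomials as well as for boxes:*

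- *bump samples cannot be approximated within $m^{1-\epsilon}$ in randomized quasi-polynomial time, unless $NP\subseteq BPQP$;*
- *hole samples cannot be approximated within $m^{1-\epsilon}$ in randomized polynomial time, unless $NP\subseteq BPP$.*

**Proof.** Use Theorem 6 with $C=1/\mu$. By (2), the satisfiable case has $adv_*\ge\mu m^{-\epsilon}$. In the other case, writing $X=m\lambda(B)$, we have

$$m\cdot adv_B\le\mu m^\epsilon(1+\sqrt X)-(1-2\mu)X=O(m^{2\epsilon}).$$

For holes, use Theorem 7 with $\epsilon$ small enough that $(1-\mu)(1-\epsilon)\ge\mu$. The two cases have $adv_*\ge\mu m^{-\epsilon}$ and $adv_*\le m^{\epsilon-1}$.

Both gaps are $\Omega(m^{1-3\epsilon})$, and $\epsilon$ is arbitrary. Thresholding at $\theta$ transfers them to monomials, since the good boxes become monomials and every monomial comes from a box. ∎

In Theorem 8 the best rule has advantage $m^{-\epsilon}$. The next result concerns the situation relevant to weak learning, where the best rule is nearly perfect.

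**Theorem 9** (*No weak learning*). *Fix a rational $\mu\in(0,1)$ and $\epsilon\in(0,1/2)$, and let $\gamma=2^{-\log^{1/2-\epsilon}n}$. Unless $NP\subseteq BPQP$, no randomized quasi-polynomial time algorithm distinguishes bump samples on which some monomial has error at most $\gamma$ from those on which every monomial has advantage at most $\gamma$.*

We end with some problems outside learning. The *scan statistic* is the supremum of $m\,\mathrm{KL}(\#B/m\,\|\,\lambda(B))$, where KL is the binary relative entropy. We take it over boxes with $\#B\ge m\lambda(B)$ and $1/m\le\lambda(B)\le1/2$; without a lower bound on the volume it would be infinite. *Minimum $k$-union* asks for a prescribed number of sets, from a given family, with the smallest union. Instance size is denoted by $|I|$.

**Corollary 10.** *For every small $\epsilon>0$, no polynomial-time algorithm approximates:*

1. *the largest empty box among $m$ points in the unit cube within $m^{1-\epsilon}$, unless $NP\subseteq BPP$;*
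2. *the scan statistic within $m^{1-\epsilon}$, unless $NP\subseteq BPQP$;*
3. *minimum $k$-union within $2^{\log^{1/2-\epsilon}|I|}$, unless $NP\subseteq QP$;*
4. *maximum edge biclique or maximum balanced biclique within $2^{\log^{1-\epsilon}|I|}$, unless $NP\subseteq QP$.*

The last two statements, Theorem 9 and Corollary 10, are proved in Appendix A.3.

## 4. Conclusion

Replacing one class by independent noise does not make the default class easier to beat: the trivial ratio remains essentially the best possible. For bumps, the reason is that a satisfying assignment can be encoded as a bias of a sample which, for an unsatisfiable formula, passes every box test about as well as a random sample does.

Two limitations remain. Theorem 4 has quasi-polynomial size, so we do not prove $NP$-hardness for bumps. It also makes polylogarithmically many queries, so it does not weaken the assumptions in [14] for graph bisection or densest subgraph, whose reductions use a constant number of queries.

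## Appendix A.

### A.1. Background on low-degree testing and proof of Lemma 3

We use the following theorem [13, Theorem 1.5]. There is an absolute constant $\tau>0$ with this property. Let $\epsilon>\epsilon_0>(D/q)^\tau$, let $A:\mathbb F_q^v\to\mathbb F_q$, and assign to each line a univariate polynomial of degree at most $D$. If these agree with $A$ with probability at least $\epsilon$ at a random point of a random line, then some polynomial of total degree at most $D$ agrees with $A$ on at least an $\epsilon-\epsilon_0$ fraction of $\mathbb F_q^v$.

Let $\mathcal L$ be the set of polynomials of degree at most $D$ that agree with $A$ on at least a $\zeta/4$ fraction of the points. Distinct polynomials agree on at most a $D/q$ fraction, and $D/q=o(\zeta^2)$. Inclusion–exclusion therefore gives $|\mathcal L|\le8/\zeta$.

Call $z$ *explained* if $A(z)=P(z)$ for some $P\in\mathcal L$. Let $A'$ equal $A$ at unexplained points, and the $(D+1)$-th power of the first coordinate at explained points. Any polynomial of degree at most $D$ agrees with $A'$ on at most a $\zeta/4+(D+1)/q<\zeta/3$ fraction of the points.

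For a parametrized line $\ell$, let $Y(\ell)\in[0,1]$ be the largest agreement of $A'\circ\ell$ with a polynomial of degree at most $D$. Apply the theorem with $\epsilon_0=\zeta/3$, and allow probability $q^{-v}$ for a zero direction. We get $\mathbf EY\le2\zeta/3+q^{-v}\le\zeta$.

We exclude two events.

- *The average of $Y(\ell_t)$ over $t\in I_j$ exceeds $2\zeta$.* By $2K$-wise independence, the $2K$-th central moment of this average is the same as for independent variables, hence at most $(2K/\sqrt q)^K$. The event has probability at most $\bigl(2K/(\zeta^2\sqrt q)\bigr)^K\le q^{-K/3}$.
- *Some nonzero member of $\mathcal L$ passes all $K$ runs.* By Lemma 2, this has probability at most $(8/\zeta)(2D/q)^K\le q^{-K/3}$.

Suppose neither occurs, and let $h\in\mathcal H$ agree with $A\circ\Gamma$ on more than a $3\zeta$ fraction of $I_j\times\mathbb F$. Each $h(t,\cdot)$ has degree at most $D$, so agreements at unexplained points account for at most $2\zeta$. Hence $h$ agrees with $P\circ\Gamma$, for some $P\in\mathcal L$, on more than a $\zeta^2/8$ fraction.

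If $h-P\circ\Gamma$ were nonzero, it would vanish on at most an $ED/\sqrt q+D/q<\zeta^2/8$ fraction. Thus $P\circ\Gamma=h\in\mathcal H$, which means that $P$ passes all runs. It follows that $P=0$, and so $h=0$. ∎

### A.2. Background on vertex cover and proof of Theorem 7

For every constant $g$ there is a constant $r$ for which the following is $NP$-hard [5]: given an $r$-uniform hypergraph on $n_0$ vertices and an integer $w_0$, distinguish minimum vertex cover at most $w_0$ from at least $gw_0$.

Take $\epsilon$ small and rational, and $g=16/\epsilon$. Form $t=n_0^c$ disjoint copies of the hypergraph, where $c=\lceil80r(r+1)/\epsilon^2\rceil$. Put

$$n=tn_0,\qquad w=tw_0,\qquad L=\lceil2/\epsilon\rceil,\qquad m=n^L,\qquad \kappa=\epsilon/(5L).$$

Let $p$ be a power of $1/2$ between $\epsilon\ln m/(4w)$ and $\epsilon\ln m/(2w)$. Then $1/n\le p\le n^{-0.4}$. Set $\theta=1-p$ and $\kappa'=\kappa p/(1-p)$, and compute a maximal matching.

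Define $\nu$ as follows. Choose an edge $e$, uniformly from the matching with probability $1-\epsilon$, and uniformly among all edges otherwise. Given $e$, the coordinates are independent. Those in $e$ are uniform on $[\theta,1)$. The others have density $1+\kappa'$ on $[0,\theta)$ and $1-\kappa$ on $[\theta,1)$.

If $S$ is a cover of size at most $w$, the box requiring $x_i<\theta$ on $S$ has $\nu$-measure zero. Its volume is at least $e^{-2pw}\ge m^{-\epsilon}$.

Now suppose that every cover of one copy has size at least $gw_0$. Let $B=\prod_iB_i$ have side lengths $l_i$ and volume at least $1/m$, so that $\sum_i(1-l_i)\le\ln m$. Put

$$z_i=\frac{|B_i\cap[\theta,1)|}{p\,l_i},\qquad \phi_i=1+\kappa'(1-z_i),\qquad d_i=\max\{0,1-z_i\},\qquad \Sigma=\sum_id_i.$$

A direct calculation gives

$$\frac{\nu(B)}{\lambda(B)}=\mathbf E_e\prod_{i\in e}z_i\prod_{i\notin e}\phi_i\ \ge\ (1+\kappa')^{-r}\,\psi\prod_i\phi_i,\qquad\text{where }\psi=\mathbf E_e\prod_{i\in e}(1-d_i). \tag{12}$$

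We split $\prod_i\phi_i$ into three parts.

- The indices with $z_i\le1$ contribute at least $e^{\kappa p\Sigma/2}\ge n^{\epsilon^2\Sigma/(40w)}$.
- At most $5L$ indices have $z_i>1$ and $l_i<\sqrt p$. Since $z_i\le1/p$, each has $\phi_i\ge1-\kappa$. They contribute at least $1-\epsilon$.
- The remaining indices have $z_i-1\le(1-l_i)/\sqrt p$. They contribute at least $1-\kappa'\ln m/\sqrt p=1-o(1)$.

We claim that $n^{\epsilon^2\Sigma/(40w)}\psi\ge1-\epsilon$. The vertices of a maximal matching form a cover, so the matching has at least $w/r$ edges. If $\Sigma\le w/(2r)$, this gives

$$\psi\ge(1-\epsilon)(1-r\Sigma/w)\ge(1-\epsilon)e^{-2r\Sigma/w},$$

and the claim follows.

Suppose instead that $\Sigma>w/(2r)$. Then $n^{\epsilon^2\Sigma/(40w)}\ge n_0^{r+1}$ by the choice of $c$. Also $d_i\le(1-l_i)/p$, so $\Sigma\le gw/4$. The vertices with $d_i>1/2$ therefore cover at most half of the copies. Hence $\psi\ge\epsilon\,2^{-r-1}n_0^{-r}$, which proves the claim again.

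By (12), $\nu(B)\ge(1-3\epsilon)\lambda(B)$ for all boxes of volume at least $1/m$. Since $n\log m=o(m^\epsilon)$, Lemma 5 gives $\#B\ge(1-4\epsilon)m\lambda(B)-m^\epsilon$ for all boxes. Replacing $\epsilon$ by $\epsilon/4$ completes the proof. ∎

### A.3. Proofs of Theorem 9 and Corollary 10

The passage from a quasi-random PCP to an expansion gap follows Khot and Saket [15], who obtain constant gaps under a sub-exponential assumption.

**Proof of Theorem 9.** Apply Theorem 4 with $K=1$ and $b=4ka^L$, for a large constant $L$. Put $g=2^{a^L}$ and $\eta=2^{-b}=g^{-4k}$. Note that $\delta\le\eta^k$.

Each coin sequence of the sampler defines an edge $\{(j,u_j):j\le k\}$ on the vertex set $\{1,\dots,k\}\times\Omega$. Let $n$ be the number of coin sequences. Then $n\ge q^k\ge\eta^{-k}$ and $\log n=O(a^{2L+17})$. For a set $S$ of edges, let $\varrho(S)$ be the fraction of vertices it touches. By (6), (7) and the inequality of arithmetic and geometric means,

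$$\begin{aligned}
\varphi\text{ satisfiable:}&\quad\text{some }S\text{ has }\varrho(S)\le2\eta\text{ and }|S|\ge\tfrac34g^{4k}\eta^kn;\\
\varphi\text{ unsatisfiable:}&\quad\varrho(S)\le g^2\eta\ \text{ implies }\ |S|\le2g^{2k}\eta^kn.
\end{aligned} \tag{13}$$

Use one Boolean variable per edge. In the background, each variable is 0 with probability $1/(g^{3k}\eta^kn)$. To draw a positive observation, choose $1/(g\eta)$ independent uniform vertices, and set to 0 exactly the edges containing one of them.

In the satisfiable case, the conjunction of the variables in $S$ rejects at most a $2/g$ fraction of the positives. It accepts at most $\exp(-\frac34g^k)$ of the background.

In the unsatisfiable case, a monomial containing a negated variable accepts at most $1/(g\eta|\Omega|)\le1/g$ of the positives. Consider then a conjunction of a set $S$ of unnegated variables. If $\varrho(S)>g^2\eta$, it accepts at most $e^{-g}$ of the positives. If not, (13) shows that it rejects at most $2g^{-k}$ of the background. So every monomial has error at least $\min\{\mu,1-\mu\}-2/g$.

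By Hoeffding's inequality, $O(ng^2)$ sampled positives preserve the errors of all $3^n+1$ monomials within $1/g$, with probability at least $0.99$. Finally, $3/g\le\gamma$ when $L$ is large enough. ∎

**Proof of Corollary 10.** Item 1 follows from Theorem 7: the largest empty box has volume at least $m^{-\epsilon}$ in one case and $O(m^{\epsilon-1})$ in the other.

For item 2, use Theorem 6 with $C=2$. In natural units and for $x\ge y$,

$$\frac{(x-y)^2}{2x}\le\mathrm{KL}(x\|y)\le\frac{(x-y)^2}{y(1-y)}.$$

The statistic is therefore $\Omega(m^{1-\epsilon})$ in the satisfiable case, and $O(m^{2\epsilon})$ under (11).

For item 3, ask for $\frac34g^{4k}\eta^kn$ edges of the hypergraph in (13), which is constructed deterministically. The smallest unions in the two cases differ by a factor of at least $g^2/2$.

For item 4, take $b=K=1$. Form a bipartite graph whose left vertices are the coin sequences and whose right vertices are the elements of $\Omega^k$. Join a sequence with output $u$ to $u'$ when $u_j\ne u'_j$ for all $j$. Duplicate vertices evenly so that the sides have sizes $2Z$ and $3Z$ for some $Z$.

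In the satisfiable case, $R^k$ and $(\Omega\setminus R)^k$ give a biclique with both sides of size at least $2.9\,Z2^{-k}$. In the other case, let $\varrho_j$ be the densities of the coordinate projections of the left side of a biclique. By (7), its number of edges is at most

$$6Z^2\Bigl(\prod_j\varrho_j+\delta\Bigr)\prod_j(1-\varrho_j)\le6Z^2(4^{-k}+\delta)\le(2.6\,Z2^{-k})^2.$$

Now take the $t$-th tensor power of the bipartite graph. Products of bicliques are bicliques, and every biclique lies in the product of its projections. Both objectives thus have a gap of at least $(2.9/2.6)^t$. With $t=\lceil\log Z\rceil^{\lceil2/\epsilon\rceil}$, the instance has quasi-polynomial size and the gap exceeds $2^{\log^{1-\epsilon}|I|}$. ∎
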